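# Limits of Case-Specific Regularization for Robust Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A margin-based classifier can be made less sensitive to unusual cases by giving each case its own parameter and penalizing these parameters. We determine how much any such penalty can accomplish in the following setting. Two equally likely normal classes have means $\pm\mu$ and a common covariance. The classifier is linear, with no intercept and no penalty on its coefficients, and the loss is nonincreasing in the margin. The case-specific penalty may be nonconvex, may couple the cases, and may change with the sample size.

For randomly flipped labels, we find the exact limit of $n$ times the smallest attainable excess error, with the dimension fixed and ties settled by a coin. As the classes then separate, the best efficiency relative to criteria that need not be monotone tends to the minimum expectile loss of a standard normal variable. This is below $1/2$, and is about $0.16$ at a flip rate of 5%. If the flip rate next tends to zero, a suitably tuned $\ell_2$-modified support vector machine attains the bound to first order, while the ordinary machine attains half of it. For correct labels the comparison is exact at every sample size. For a fraction $\alpha$ of outliers, and penalties that treat the cases alike, the best worst-case excess error tends to $\alpha/(1-\alpha)$, provided the resulting error is at most $1/2$ and ties are settled unfavorably.

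## 1. Introduction

Training data for classification often contain cases with a wrong label or with badly recorded covariates. An analyst who finds such a case will usually limit its effect on the fit. Lee, MacEachern and Jung (2012) automate this practice by adding a penalized parameter for every case. An $\ell_1$ penalty linearizes the logistic or exponential loss at large negative margins, and an $\ell_2$ penalty rounds the corner of the hinge loss. Their simulations, which use normal classes and flipped labels, show gains in both robustness and efficiency.

The device is not confined to these two penalties. She and Owen (2011) argue for nonconvex penalties in regression. In classification, counting the nonzero case-specific parameters produces the truncated hinge loss of Wu and Liu (2007), and bounding their number produces a trimmed loss. With so much freedom, one might expect some penalty to be fully efficient, especially when the classes are far apart and every mislabeled case is plainly visible.

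Existing comparisons do not settle the matter. Efron (1975) computed the efficiency of logistic regression relative to linear discriminant analysis, and Lee and Wang (2015) extended the calculation to the support vector machine (SVM) and other convex procedures. Mai and Liao (2019) and Taheri, Pedarsani and Thrampoulidis (2020) showed that squared error is asymptotically the best of a class of convex losses for normal classes in high dimension. Long and Servedio (2010) constructed distributions on which label noise defeats convex potentials. These results concern sums of convex losses, and so leave out the penalties that appear most promising for robustness.

We show that every penalty faces the same obstacle. If the original loss is monotone in the margin, the modified criterion is monotone too. Monotonicity alone yields a lower bound on the error, and a suitable penalty on the hinge loss attains it.

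Section 2 gives the basic comparison and an exact result for correct labels. Section 3 contains the main theorem, on mislabeled cases, and measures the SVM and its $\ell_2$ modification against it. Section 4 treats outliers in the covariates, and Section 5 discusses the scope of the results. The longer proofs are in the Appendix.

## 2. Monotone Classification Procedures

We observe independent pairs $(x_i,y_i)$, $i=1,\ldots,n$, and work under the following conditions.

- **(C-1)** The true class is $1$ or $-1$ with equal probability, and $x_i$ is accordingly $N_p(\mu,\Sigma)$ or $N_p(-\mu,\Sigma)$. Here $p\ge2$, $\mu\ne0$ and $\Sigma$ is positive definite.
- **(C-2)** The label $y_i$ is the true class multiplied by an independent sign $S_i$, with $P(S_i=-1)=\varepsilon\in[0,1/2)$.
- **(C-3)** The discriminant function is $x^\top\beta$, and $\beta$ is not penalized.

Put $z_i=y_ix_i$ and let $Z$ have rows $z_i^\top$, so that $Z\beta$ is the vector of margins. Given $S_i$, the vector $z_i$ is $N_p(S_i\mu,\Sigma)$. With $m^2=\mu^\top\Sigma^{-1}\mu$, the Bayes error is $R^*=\Phi(-m)$, where $\Phi$ and $\phi$ denote the standard normal distribution and density functions.

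The procedures below are equivariant under linear changes of the covariates. We therefore take $\Sigma=I$ and $\mu=mb^*$, where $b^*=(1,0,\ldots,0)^\top$. The error rate of $\beta\neq0$ on a correctly labeled new case is then
$$\operatorname{err}(\beta)=\Phi(-m\beta_1/\|\beta\|),$$
and we set $\operatorname{err}(0)=1/2$.

### 2.1 Effective Loss Under an Arbitrary Penalty

Let $g\ge0$ be a nonincreasing loss, let $\gamma_i$ be the case-specific addition to the $i$th margin, and let $J:\mathbb R^n\to[0,\infty]$ be a Borel penalty. Profiling out $\gamma$ leaves the problem of minimizing $F(Z\beta)$, where
$$F(u)=\inf_{\gamma}\Big\{\sum_{i=1}^n g(u_i+\gamma_i)+J(\gamma)\Big\}.\tag{1}$$
A *criterion* is a function of the margins that is Borel or has the form (1), so that the infima below are universally measurable. It is *monotone* if it is nonincreasing in each margin.

**Proposition 1.** *Every criterion (1) is monotone. Conversely, let $F\ge0$ be monotone with $|F(u)-F(u')|\le\|u-u'\|_1$. Then $F$ has the form (1) with the hinge loss $g(\tau)=(1-\tau)_+$ and $J(\gamma)=F(\mathbf 1-\gamma)$.*

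The first claim holds because an infimum of monotone functions is monotone. For the second, put $a=\mathbf 1-\gamma$. Then $F(u)\le F(u\wedge a)\le F(a)+\sum_i(a_i-u_i)_+$, with equality at $a=u$.

A general criterion may have many minimizers or none, so we define its predictions directly. At a point $v\neq0$, let
$$M_\pm(v)=\inf\{F(Z\beta):\pm v^\top\beta>0\}.$$
Predict $1$ if $M_+<M_-$, predict $-1$ if $M_+>M_-$, and toss a fair coin otherwise. Some rule for ties is needed, since a constant criterion is minimized by every classifier.

Call a minimizer $\hat\beta$ *well separated* if the infimum outside each of its neighborhoods exceeds the minimum. When there is such a minimizer, our prediction is the usual $\operatorname{sgn}(v^\top\hat\beta)$ wherever $v^\top\hat\beta\ne0$.

Let $R_n(F)$ be the expected error on a correctly labeled new case. Let $\pi_F(v)$ be the probability that the prediction at $v$ differs from that of the Bayes rule. Write $v=(v_1,v')$, and let $\phi_{p-1}$ be the standard normal density on $\mathbb R^{p-1}$. Pairing $v$ with $-v$ gives
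$$R_n(F)-R^*=\int_{v_1>0}\pi_F(v)\{\phi(v_1-m)-\phi(v_1+m)\}\phi_{p-1}(v')\,dv.\tag{2}$$

### 2.2 A General Comparison

For a unit vector $v$, put $x=Zv$ and $V=\{Z\beta:v^\top\beta=0\}$. Then
$$M_\pm=\inf\{F(a+tx):a\in V,\ \pm t>0\}.$$
Hold the subspace $V$ fixed, and let $D(x)$ equal $1$, $0$ or $-1$ according as $M_+$ is less than, equal to or greater than $M_-$.

**Proposition 2.** *Let $s\in\mathbb R^n$, $\delta>0$ and $\xi\sim N_n(0,I)$. If $F$ is monotone, then*
$$E\,D(\delta s+\xi)\le2\Phi(\delta\sqrt N)-1,\qquad N=\min_{a\in V}\|(s-a)_+\|^2.$$
*Equality holds for $s=\mathbf 1$ and the squared hinge criterion $F_{\rm sq}(u)=\sum_i(1-u_i)_+^2$. For an arbitrary criterion, the inequality holds with $N=\min_{a\in V}\|s-a\|^2$.*

*Proof.* The function $D$ is odd. Adding an element of $V$ to $x$ changes neither infimum. Adding a nonnegative vector can only lower $M_+$ and raise $M_-$. Hence $D(x+c)\ge D(x)$ for $c\in V+\mathbb R_+^n$.

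The number $N$ is the squared distance from $s$ to the polyhedral cone $V-\mathbb R^n_+$, so it is attained at some $\hat a\in V$. Put $w=(s-\hat a)_+$. Since $w-s=(\hat a-s)_+-\hat a$ lies in $V+\mathbb R_+^n$,
$$E\,D(\delta s+\xi)\le E\,D(\delta w+\xi)=\tfrac12E\{D(\delta w+\xi)-D(-\delta w+\xi)\}.$$
The right side is at most the total variation distance between $N_n(\delta w,I)$ and $N_n(-\delta w,I)$, which is $2\Phi(\delta\|w\|)-1$. For an arbitrary criterion, take $w$ to be the projection of $s$ on $V^\perp$.

Now let $s=\mathbf1$ and $F=F_{\rm sq}$. Stationarity at $\hat a$ gives $w\perp V$, and so $w^\top\mathbf 1=\|w\|^2$. By convexity, $F(a+tx)\ge F(\hat a)-2tw^\top x$ for $a\in V$, with equality to first order in $t$ at $a=\hat a$. Thus $D(x)=\operatorname{sgn}(w^\top x)$. Since $w^\top(\delta\mathbf 1+\xi)$ is normal with mean $\delta N$ and variance $N$, equality follows. $\square$

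This is the Neyman–Pearson argument, applied after monotonicity has shortened the mean vector. With correct labels it solves the problem exactly.

**Theorem 3.** *Assume (C-1)–(C-3) with $\varepsilon=0$. For every $n$, every monotone criterion $F$ and every $v$ off the Bayes boundary,*
$$\pi_F(v)\ge\pi_{F_{\rm sq}}(v).$$
*In particular, $R_n(F)\ge R_n(F_{\rm sq})$.*

To see this, take $\|v\|=1$ and $\delta=\mu^\top v>0$, which loses no generality. Then $Zv\sim N_n(\delta\mathbf1,I)$ is independent of $V$. Apply Proposition 2 conditionally on $V$, and then use (2).

## 3. Mislabeled Cases

### 3.1 The Best Attainable Error

The first coordinate of a training vector $z$ is $U=mS+\xi$, where $\xi$ is now a standard normal scalar. The conditional mean of $S$ given $U=u$ is
$$s(u)=\frac{(1-\varepsilon)e^{mu}-\varepsilon e^{-mu}}{(1-\varepsilon)e^{mu}+\varepsilon e^{-mu}}.$$
Define
$$Q=Q(m,\varepsilon)=\min_tE\{s(U)-tU\}_+^2,\qquad Q^\circ=\min_tE\{s(U)-tU\}^2,$$
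and let $\kappa=(p-1)\phi(m)/(2m)$. Both minima are attained, and $0<Q\le Q^\circ$ because $s(0)>0$.

**Theorem 4.** *Assume (C-1)–(C-3), with $p$, $m$ and $\varepsilon$ fixed. Then*
$$\lim_{n\to\infty}\ n\inf_{F\ \rm monotone}\{R_n(F)-R^*\}=\frac{\kappa}{Q}.$$
*The limit is the same if the infimum is restricted to case-specific modifications (1) of the hinge loss. If it is extended to all criteria, the limit is $\kappa/Q^\circ$.*

We prove the theorem in the Appendix. The penalties that approach the bound couple the cases. They depend on $\mu$ and $\Sigma$ only through $m$, and they also depend on $\varepsilon$. The lower bound allows the penalty to use this knowledge.

A procedure with excess error asymptotic to $\kappa/(nI)$ will be said to have *efficiency* $I/Q^\circ$. The best efficiency available from any case-specific penalty on a monotone loss is thus $Q/Q^\circ$.

For $\varepsilon=0$ both constants are familiar. The value $Q^\circ=1/(1+m^2)$ corresponds to linear discriminant analysis (Efron, 1975). The value $Q=\min_tE(1-tU)_+^2$ occurs in the representation of the monotone Sharpe ratio in finance (Zhitlukhin, 2018).

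The source of the gap is easiest to see for a sum of losses with derivative $-w$. Fitting the length of $\beta$ imposes the first relation below, and the usual sandwich formula gives the second:
$$E\{Uw(U)\}=0,\qquad I(w)=\frac{[E\{s(U)w(U)\}]^2}{Ew(U)^2}.\tag{3}$$
A monotone loss has $w\ge0$. Any weight placed on correctly classified cases must therefore be balanced by weight on cases with negative margins. Theorem 4 shows that irregular or coupled penalties cannot evade this cost.

### 3.2 Well-Separated Classes

When $m$ is large, the mislabeled cases can be identified almost without error. The gap nevertheless persists.

**Proposition 5.** *For fixed $\varepsilon\in[0,1/2)$, as $m\to\infty$, we have $m^2Q^\circ\to1$ and*
$$\frac Q{Q^\circ}\to\mathcal E(\varepsilon):=\inf_cE\{(1-\varepsilon)(\xi-c)_+^2+\varepsilon(c-\xi)_+^2\}<\frac12 .$$

*Proof.* Since $s(U)$ is the best predictor of $S$,
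$$1-Es(U)^2=E\{S-s(U)\}^2\le E(S-\operatorname{sgn}U)^2=4\Phi(-m).$$
Also $E\{Us(U)\}=m$ and $EU^2=1+m^2$. Hence $Q^\circ=1/(1+m^2)-\{1-Es(U)^2\}$, which gives the first limit.

Replacing $s(U)$ by $S$ changes $\sqrt Q$ by at most $2\sqrt{\Phi(-m)}$. With $tm=1+c/m$,
$$m^2E(S-tU)_+^2=E\{-cS-(1+c/m)\xi\}_+^2.$$
These convex functions of $c$ converge pointwise to the one defining $\mathcal E(\varepsilon)$. For $\varepsilon>0$ the limit is coercive, so the minima converge. For $\varepsilon=0$ its infimum is zero, and the minima converge because they are nonnegative. Finally, the limit function equals $1/2$ at $c=0$ and has a negative derivative there. $\square$

The quantity $\mathcal E(\varepsilon)$ is the minimum of the asymmetric squared error loss of Newey and Powell (1987). At $\varepsilon=0.01$, $0.05$ and $0.10$ it is approximately $0.05$, $0.16$ and $0.26$. With 5% of the labels flipped and widely separated classes, the best case-specific modification thus needs about six times as many cases as the best unrestricted criterion.

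### 3.3 Support Vector Machines

The $\ell_2$ modification of Lee, MacEachern and Jung (2012) has the effective loss
$$g_\lambda(\tau)=\min_\gamma\{(1-\tau-\gamma)_++\lambda\gamma^2/2\},$$
with weight $w_\lambda(\tau)=-g_\lambda'(\tau)=\min\{\lambda(1-\tau)_+,1\}$. The ordinary SVM is the case $\lambda=\infty$, with $w_\infty(\tau)=1\{\tau<1\}$.

**Proposition 6.** *Assume (C-1)–(C-3), and let $F_\lambda(u)=\sum_ig_\lambda(u_i)$ for $0<\lambda\le\infty$.*

*(a) For fixed $p$, $m$, $\varepsilon$ and $\lambda$, we have $n\{R_n(F_\lambda)-R^*\}\to\kappa/I(w)$. Here $w(u)=w_\lambda(tu)$, and $t>0$ solves $E\{Uw_\lambda(tU)\}=0$.*

*(b) Let $\varepsilon>0$ and $m\to\infty$. The efficiency of the SVM tends to*
$$\mathcal E_0(\varepsilon)=\frac{(1-\varepsilon)^2\phi(c)^2}{2\varepsilon},\qquad\text{where }\Phi(-c)=\frac{\varepsilon}{1-\varepsilon}.$$
*For a suitable finite $\lambda=\lambda(m,\varepsilon)$, the efficiency of $F_\lambda$ tends to a limit $\mathcal E_1(\varepsilon)$ such that, as $\varepsilon\to0$,*
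$$\mathcal E_1(\varepsilon)\sim\mathcal E(\varepsilon)\sim2\mathcal E_0(\varepsilon)\sim2\varepsilon\log(1/\varepsilon).$$

Part (a) is a standard calculation of the kind made by Lee and Wang (2015). The Appendix proves it because we need convergence of the expected error. Part (b) says that, for well-separated classes and rare flips, the $\ell_2$ penalty halves the excess error of the SVM, and that no other penalty does better to first order.

Since $\mathcal E_0(\varepsilon)>0=\mathcal E(0)$, there is a further consequence. For fixed $\varepsilon\in(0,1/2)$ and large enough $m$, the ordinary SVM trained on flipped labels is asymptotically more accurate than every monotone procedure trained on correct labels. Lee and Barber (2021) describe a related benefit of corrupted labels when likelihood maximization behaves poorly.

The benefit of flips to the SVM can be seen in Table 2 of Lee, MacEachern and Jung (2012). In their easy design, which has $m=2$, its error rates at flip rates of 0, 5% and 10% are $0.0385$, $0.0348$ and $0.0370$. Part (a) gives $I(w)\approx0.058$, $0.072$ and $0.065$, which predicts the same ordering. Their discriminant functions include an intercept and use $n=100$, so the comparison is only qualitative.

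## 4. Outliers in the Covariates

Suppose now that $n-k$ cases follow (C-1) with correct labels, and that $k=\lfloor\alpha n\rfloor$ further cases are arbitrary. As is customary for maximum bias, we judge a criterion by its worst minimizer. Call $F$ *symmetric* if it is unchanged by permuting the margins. This holds in (1) whenever $J$ treats the cases alike.

**Theorem 7.** *Assume this sampling scheme and (C-3). Fix $p$, $m$ and $\alpha\in(0,1)$, and suppose that $R_\alpha:=R^*+\alpha/(1-\alpha)\le1/2$.*

*(a) For each $R<R_\alpha$, the outliers can be placed at one nonrandom point, depending on $n$, so that the following holds with probability tending to one. For every $\beta$ with $\operatorname{err}(\beta)\le R$, there is a $\beta'$ with $\operatorname{err}(\beta')>R$ such that $F(Z\beta')\le F(Z\beta)$ for all symmetric monotone $F$.*

*(b) Take the hinge loss with $J(\gamma)=\#\{i:\gamma_i\ne0\}$, and let $R>R_\alpha$. With probability tending to one, every minimizer has $\operatorname{err}(\hat\beta)<R$, wherever the outliers are placed.*

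The proof is in the Appendix. Part (a) holds for all symmetric monotone criteria at once, so it also covers penalties selected from the data.

The use of stochastic ordering is borrowed from the study of residual admissible regression estimates by Yohai and Zamar (1993). The same constant occurs in the distribution-free theory of malicious errors of Kearns and Li (1993). Here it reflects the form of the procedure. Normal means and covariances can be estimated with bias $O(\alpha)$ under contamination (Chen, Gao and Ren, 2018), which gives a plug-in rule an excess error of $O(\alpha^2)$ for small $\alpha$.

## 5. Discussion

Case-specific penalties can reshape a loss almost at will, but they preserve monotonicity. In the normal model, that one property determines their best performance with correct labels, with flipped labels and with outliers. To pass the bound of Theorem 4 within this framework, one must begin from a loss that increases somewhere.

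The results have several limits. They do not cover penalties on $\beta$, which can supply information about $\Sigma$, or the error from estimating an intercept. Theorems 3 and 4 concern a criterion chosen before the data are seen. They also settle ties by a coin, which matters in small samples that are often separable.

Two questions remain open. We do not know whether one sequence of penalties attains $\kappa/Q$ for all $m$ and $\varepsilon$ simultaneously. Nor do we know whether a penalty that is a sum over the cases always suffices.

## Appendix

### Proof of Theorem 4: lower bounds

Fix a unit vector $v$ with $0<\delta=\mu^\top v<m$. Put $\mu'=\mu-\delta v$ and $r=\|\mu'\|=(m^2-\delta^2)^{1/2}$. Condition on $Z'=Z(I-vv^\top)$, which determines $V$.

The variables $U_i'=z_i^\top\mu'/r$ are distributed as $rS+\xi$, and the vector $(U_i')$ belongs to $V$. Given $Z'$, the signs $S_i$ are independent. Their means $s_i$ are the values at $U_i'$ of the function $s$, with $r$ in place of $m$. The coordinates of $Zv$ are $\delta S_i+\xi_i$, with independent standard normal $\xi_i$.

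Let $\tilde S_i$ be a conditionally independent copy of $S_i$. The $\chi^2$ divergence of the conditional law of $\delta S_i+\xi_i$ from $N(\delta s_i,1)$ satisfies
$$1+\chi^2=E\big[\exp\{\delta^2(S_i-s_i)(\tilde S_i-s_i)\}\mid Z'\big]\le e^{2\delta^4}.$$
The inequality is Hoeffding's lemma, since the product has mean zero and a range of length at most 4. The conditional law of $Zv$ is therefore within total variation distance $\frac12(e^{2n\delta^4}-1)^{1/2}$ of the normal law with mean $(\delta s_i)$ and identity covariance.

Apply Proposition 2 to that normal law. For every $t$ we have $N\le\sum_i(s_i-tU_i')_+^2$, so $EN\le nQ(r,\varepsilon)$. The function $N\mapsto\Phi(-\delta\sqrt N)$ is convex and decreasing. Jensen's inequality gives, for every monotone $F$,
$$\pi_F(v)\ge\Phi\big(-\delta\sqrt{nQ(r,\varepsilon)}\big)-\tfrac12(e^{2n\delta^4}-1)^{1/2}.\tag{4}$$

Take any sequence of monotone criteria $F_n$, and substitute $v_1=\tau/\sqrt n$ in (2). For fixed $\tau>0$ and $v'\ne0$, apply (4) to $v/\|v\|$. We have $\sqrt n\delta\to m\tau/\|v'\|$, $n\delta^4\to0$ and $r\to m$. Moreover, $Q(\cdot,\varepsilon)$ is upper semicontinuous, being an infimum of continuous functions. Fatou's lemma gives
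$$\liminf_n n\{R_n(F_n)-R^*\}\ge\int\!\!\int_0^\infty2m\phi(m)\,\tau\,\Phi\Big(-\frac{m\tau\sqrt Q}{\|v'\|}\Big)\,d\tau\,\phi_{p-1}(v')\,dv'.$$
Since $\int_0^\infty\tau\Phi(-a\tau)\,d\tau=1/(4a^2)$, the right side is $\kappa/Q$. For arbitrary criteria, the last statement of Proposition 2 gives the same bound with $Q^\circ$.

### Proof of Theorem 4: attainment

We begin with two facts. First, the density $f$ of $U$ satisfies $f'(u)=\{ms(u)-u\}f(u)$. If $w$ has bounded variation and $E\{Uw(U)\}=0$, integration by parts gives
$$-\int f\,dw=mE\{s(U)w(U)\}.\tag{5}$$

Second, fix $t>0$. Suppose that a criterion has a well-separated minimizer $\hat\beta$ on events of probability $1-O(n^{-2})$, and that $n\|\hat\beta-tb^*\|^2$ is uniformly integrable on these events. Then
$$\frac{\sqrt n}{t}(\hat\beta_2,\ldots,\hat\beta_p)\xrightarrow{d}N\Big(0,\frac{I_{p-1}}{m^2I(w)}\Big)\quad\text{implies}\quad n(R_n-R^*)\to\frac{\kappa}{I(w)}.\tag{6}$$
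Indeed, $\operatorname{err}(\beta)-R^*$ is bounded by a multiple of $\|\beta-tb^*\|^2$. As $\beta\to tb^*$, it equals $\{1+o(1)\}\,m\phi(m)\sum_{j\ge2}\beta_j^2/(2t^2)$.

*Choice of weights.* Let $t^*$ attain $Q$, and put $w^*(u)=\{s(u)-t^*u\}_+$. Stationarity gives $E\{Uw^*(U)\}=0$. Hence $E(sw^*)=E(w^{*2})=Q$ and $I(w^*)=Q$.

Approximate $w^*$ in $L^2(f)$ by smooth, nonnegative, compactly supported functions. Restore the constraint in (3) by adding a vanishing nonnegative multiple of a fixed bump on the appropriate side of zero. This yields a smooth, compactly supported $w\ge0$ with $E(Uw)=0$, $E(sw)>0$ and $I(w)$ as close to $Q$ as desired. Multiplying $w$ by a positive constant, we may assume $|uw(u)|\le1$.

For $Q^\circ$, begin with the least squares residual $s(u)-tu$ and allow $w$ either sign. In both cases it remains to construct a criterion with excess error asymptotic to $\kappa/I(w)$.

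*The criterion.* Choose $\theta>0$ with $E(U1\{U<\theta\})=0$, which is possible because $EU>0$. Define
$$G(u)=\int_u^\infty w(x)\,dx,\qquad H(u)=(\theta-u)_+-E(\theta-U)_+.$$
Define $K$ by $K'(u)=uw(u)^2$ and $EK(U)=0$. With bars denoting averages over the $n$ margins, set
$$F(u)=\bar G+(\bar K^2+\zeta^2)^{1/2}+M(\bar H-\eta)_+ .\tag{7}$$
The positive constants $\zeta$, $\eta$ and $M$ are chosen below. The first term supplies the weights, the second fixes the length of $\beta$, and the third excludes distant minimizers.

When $w\ge0$, the derivative of the first two terms with respect to $u_i$ lies in $[-2w(u_i)/n,0]$. The third term is monotone and $(M/n)$-Lipschitz in each margin. By Proposition 1, (7) is then a case-specific modification of the hinge loss for all large $n$.

Let $\Lambda_n(\beta)$ be the sum of the first two terms at $u=Z\beta$, and let $L_n(\beta)=\bar H$. Define $\Lambda$ and $L$ by replacing averages with expectations. Then $\nabla\Lambda(b^*)=0$, and $\nabla^2\Lambda(b^*)$ is diagonal. By (5), its last $p-1$ entries equal $mE(sw)>0$. Its first entry is
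$$-E(U^2w')+\{E(U^2w^2)\}^2/\zeta,$$
which is positive for small $\zeta$. Fix such a $\zeta$, a number $c>0$, and a closed ball $B$ centered at $b^*$ on which $\nabla^2\Lambda\succeq2cI$.

The convex function $L$ has value zero, gradient zero and positive definite Hessian $f(\theta)\operatorname{diag}(\theta^2,1,\ldots,1)$ at $b^*$. Thus $\eta=\frac13\min_{\partial B}L$ is positive. Choose $\rho>0$, less than the radius of $B$, so that $L\le\eta/2$ within distance $\rho$ of $b^*$. Since $G$ and $K$ are bounded, $|\Lambda_n|\le C$ for a constant $C$. Take $M=(2C+1)/\eta$.

*Localization.* Let $A_n$ be the event that
$$\nabla^2\Lambda_n\succeq cI\ \text{ on }B,\qquad\sup_B|L_n-L|\le\eta/2,\qquad\|\nabla\Lambda_n(b^*)\|\le c\rho.$$
The summands in all the averages involved are Lipschitz in $\beta$ on $B$, and their envelopes and Lipschitz constants have all moments. A finite net and Markov's inequality for fourth moments give $P(A_n^c)=O(n^{-2})$.

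On $A_n$, we have $L_n(b^*)\le\eta/2$ and $L_n\ge5\eta/2$ on $\partial B$. Convexity extends the latter bound to the exterior of $B$, where consequently $F(Z\beta)\ge C+1$.

By strong convexity, the minimizer $\hat\beta$ of $\Lambda_n$ on $B$ satisfies
$$\|\hat\beta-b^*\|\le\|\nabla\Lambda_n(b^*)\|/c\le\rho.\tag{8}$$
The third term of (7) vanishes at $\hat\beta$ and is nonnegative elsewhere. Hence $\hat\beta$ is a well-separated global minimizer, and $\nabla\Lambda_n(\hat\beta)=0$.

*Limiting distribution.* With $U_i$ the first coordinate of $z_i$,
$$\nabla\Lambda_n(b^*)=-\frac1n\sum_iw(U_i)z_i+\frac{\bar K}{(\bar K^2+\zeta^2)^{1/2}}\,\frac1n\sum_iK'(U_i)z_i .$$
The first average and $\bar K$ are centered. Thus $\sqrt n\,\nabla\Lambda_n(b^*)$ is bounded in $L^4$, and (8) gives the required uniform integrability.

In the last $p-1$ coordinates the second average is also centered, so the second term is $O_P(1/n)$ there. These coordinates of $\sqrt n\,\nabla\Lambda_n(b^*)$ therefore converge to $N(0,E(w^2)I_{p-1})$. Expanding $\nabla\Lambda_n(\hat\beta)=0$ about $b^*$, and using the diagonal limiting Hessian, gives the hypothesis of (6) with $t=1$. $\square$

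### Proof of Proposition 6

(a) The continuous function $t\mapsto E\{Uw_\lambda(tU)\}$ is positive near zero and negative for large $t$, so it has a positive root. The population risk $Eg_\lambda(z^\top\beta)$ is smooth away from zero and stationary at $tb^*$. Its Hessian there is diagonal and positive definite. By (5), the last $p-1$ entries are $mE(sw)/t$.

Consider any convex loss with square integrable subgradients whose risk has a positive definite Hessian at its minimum. The empirical minimizer is then asymptotically normal with the sandwich covariance (Niemiro, 1992). This gives the limiting distribution in (6).

For uniform integrability, consider the centered empirical risk minus its value at $tb^*$, on the ball of radius $\rho$ about $tb^*$. The loss is 1-Lipschitz. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the fourth moment of the absolute supremum by $C\rho^4/n^2$. For $\rho$ at most some $\rho_0>0$, the population risk rises by at least $c\rho^2$ on the boundary of the ball. By convexity, minimizers exist and all lie in the ball, except with probability $O\{(n\rho^2)^{-2}\}$. This gives both the uniform integrability and, at $\rho=\rho_0$, events of probability $1-O(n^{-2})$.

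On these events the minimizer is almost surely unique, and hence well separated. To see this, take $w_i\in-\partial g_\lambda(z_i^\top\hat\beta)\subset[0,1]$ with $\sum_iw_iz_i=0$. The same subgradients apply at every minimizer. They are not all zero, since the set of minimizers would then be unbounded. Almost surely, any $p$ of the $z_i$ are linearly independent, and no nonempty sum of them lies in the span of $p-1$ or fewer others. Thus at least $p$ weights lie in $(0,1)$. Each such weight determines its margin, and these margins determine $\hat\beta$. Now (6) applies.

(b) Let $h(x)$ be either $1\{x>0\}$ or $\min(x_+,1)$. Choose $\theta_m>0$ with $E\{Uh(\theta_m-U)\}=0$. Then $w(u)=h(\theta_m-u)$ is the weight in (a), with $t=1/\theta_m$ and with $\lambda=\infty$ or $\lambda=\theta_m$, respectively.

Put $c_m=m-\theta_m$. On $S=1$ we have $w(U)=h(-\xi-c_m)$, while on $S=-1$ we have $w(U)\to1$. The constraint gives $mE(Sw)=-E(\xi w)$, which is bounded, so $E(Sw)\to0$. Therefore $c_m$ converges to the unique root $c$ of $(1-\varepsilon)Eh(\xi-c)=\varepsilon$, and
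$$m^2I(w)=\frac{\{E(\xi w)\}^2}{E(w^2)}\to\frac{(1-\varepsilon)^2[E\{\xi h(\xi-c)\}]^2}{\varepsilon+(1-\varepsilon)E\{h(\xi-c)^2\}}.\tag{9}$$
Since $m^2Q^\circ\to1$, this is the limiting efficiency. For either choice of $h$, we have $c\sim\{2\log(1/\varepsilon)\}^{1/2}$ as $\varepsilon\to0$.

For the indicator, (9) equals $\mathcal E_0(\varepsilon)$. The relation $\phi(c)\sim c\Phi(-c)$ then gives $\mathcal E_0(\varepsilon)\sim\varepsilon\log(1/\varepsilon)$.

For the second choice, call the limit $\mathcal E_1(\varepsilon)$. Here $E(\xi h)\ge cEh$, $Eh\sim\phi(c)/c^2$ and $E(h^2)\le2\phi(c)/c^3$. It follows that $\mathcal E_1(\varepsilon)\ge\{1+o(1)\}\varepsilon c^2$.

In the other direction, Theorem 4 and Proposition 5 give $\mathcal E_1\le\mathcal E$. Evaluate the function defining $\mathcal E$ at $c=\{2\log(1/\varepsilon)\}^{1/2}$, and use $E(\xi-c)_+^2\le\frac12e^{-c^2/2}$ and $E(c-\xi)_+^2\le1+c^2$. The result is $\mathcal E(\varepsilon)\le\varepsilon\{2\log(1/\varepsilon)+3/2\}$, which completes the proof. $\square$

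### Proof of Theorem 7

We use the Glivenko–Cantelli theorem for half-spaces: the empirical probabilities of all half-spaces under the $n-k$ clean cases converge uniformly to their true values.

(a) We may assume $R>R^*$. Choose angles $0<\theta_1<\theta_2<\theta_3<\pi/2$ with
$$\Phi(-m\cos\theta_1)=R,\qquad\Phi(-m\cos\theta_3)<R_\alpha.$$
Put $r=m\cos\theta_3$ and $\sigma=\phi(r)/\phi(m)>1$, and let
$$b'=\sigma(\cos\theta_3,\sin\theta_3,0,\ldots,0)^\top.$$
Then $\operatorname{err}(b')=\Phi(-r)>R$. Place all outliers at $z=n(-\sin\theta_2,\cos\theta_2,0,\ldots,0)^\top$.

A unit vector $b$ with $\operatorname{err}(b)\le R$ lies within angle $\theta_1$ of $b^*$. For some $c>0$ not depending on $b$, the outliers have margins below $-cn$ under $b$ and above $cn$ under $b'$. With probability tending to one, all clean margins under all these vectors lie in $(-cn,cn)$.

The clean margins have distribution function $\Phi(x/\sigma-r)$ under $b'$. Under $b$, their distribution function is at least $\Phi(x-m)$. We claim that
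$$\sup_x\{\Phi(x/\sigma-r)-\Phi(x-m)\}=\Phi(-r)-\Phi(-m)<\frac{\alpha}{1-\alpha}.\tag{10}$$
By the choice of $\sigma$, the log ratio of the two densities is
$$\tfrac12(1-\sigma^{-2})x^2-(m-r/\sigma)x.$$
Thus the difference in (10) increases up to $x=0$, then decreases, and finally increases to zero. Its maximum is at $x=0$, which proves the claim.

Now count the margins that are at most $x$, for $|x|\le cn$. The count under $b$ includes the $k$ outliers, and the count under $b'$ does not. By (10), uniform convergence and $k/(n-k)\to\alpha/(1-\alpha)$, the count under $b'$ is no larger than the count under $b$. With probability tending to one, this holds for all such $x$ and $b$ together. For $x<-cn$ the count under $b'$ is zero, and for $x>cn$ the count under $b$ is $n$.

Each ordered margin under $b'$ is therefore at least the corresponding ordered margin under $b$. Given $\beta=tb$ with $t>0$, take $\beta'=tb'$. Symmetry and monotonicity give $F(Z\beta')\le F(Z\beta)$.

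(b) The criterion is $F(u)=\sum_i\min\{(1-u_i)_+,1\}$, which is at least the number of nonpositive margins. For large $t$, the value $F(tZb^*)$ is at most $k$ plus the number of clean cases with $z_i^\top b^*\le0$. Any minimizer thus has at most $k$ more nonpositive clean margins than $b^*$. Dividing by $n-k$ and using uniform convergence gives $\operatorname{err}(\hat\beta)\le R_\alpha+o_P(1)$, uniformly over the outliers. $\square$
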